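# Routing-Optimal Networks: Local Orders and a Characterization for Two Unicasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A directed acyclic network with several unicast sessions is *routing-optimal* if no network code, linear or not, achieves a rate vector that routing cannot. Meng and Markopoulou proved that three topological features together imply routing-optimality. We strengthen their theorem for any number of sessions: one feature can be dropped, and the single ordering of the sessions required by another can be replaced by orderings that vary across the network. For two sessions we give an exact characterization. A graph is routing-optimal for every assignment of capacities to its edges and relay nodes if and only if it contains neither a butterfly nor a grail, and this can be tested in polynomial time. The same holds with edge capacities alone if every relay has only one incoming edge or only one outgoing edge. With edge capacities alone and unrestricted degrees, no finite list of forbidden subdivisions characterizes the property.

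## I. Introduction

Coding across unicast sessions enlarges the rate region of some directed acyclic networks and is useless in others. We study two questions: 1) Which topological features guarantee that routing is optimal? 2) When are such features also necessary?

Meng and Markopoulou [1] proved that *information-distributive* networks are routing-optimal, and showed that the converse fails. Nair [2] gave another sufficient condition, *downward dominance*, which applies to all capacities and allows cycles. He left open the problem of finding a tight structural condition. For two sessions and integer capacities, the achievability of the single rate pair $(1,1)$ is understood [3], [4]. The butterfly and the grail are the coding configurations that arise there, and versions with nodes as bottlenecks appear in [5]. At general rates, two sessions are as hard as any number, and edge-cut bounds are not tight [6]. For undirected networks, coding is now known to beat routing [7], and a forbidden-minor characterization is given in [8]. These two results do not cover directed networks.

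We use two ideas. The first builds on [1]: the entropy of each edge is distributed among the sessions by the chain rule, but we let the order of conditioning depend on the place in the network. The second starts from a length function that certifies a limit of routing. The lengths slice a two-session network into nested cuts, and an information inequality for interlaced cuts shows that coding obeys the same limit.

Our contributions are as follows.

- For any number of sessions, *locally ordered* networks are routing-optimal (Theorem 1). This class strictly contains the information-distributive networks, and it includes networks that are not downward dominated. We do not claim that it contains all of Nair's class.
- For series-parallel routing domains that satisfy an overlap condition, we characterize routing-optimality for all edge capacities, for any number of sessions (Theorem 2).
- For two sessions, routing is optimal for all edge and node capacities exactly when there is no butterfly and no grail (Theorem 4). This settles the question of [2] for two sessions on acyclic graphs whose edges and relays all have capacities.
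- With edge capacities alone, the characterization remains true when every relay has in-degree or out-degree one (Corollary 2). For unrestricted degrees there are infinitely many obstructions (Proposition 1).

## II. Preliminaries

### A. Network Model

Let $G=(V,E)$ be a finite directed acyclic multigraph with sessions $(s_i,d_i)$, $1\le i\le K$. The $2K$ terminals are distinct, $\mathrm{In}(s_i)=\mathrm{Out}(d_i)=\emptyset$, and $s_i$ reaches $d_i$. The other nodes are *relays*. Relays and edges that lie on no path from a source to a sink play no role and are discarded.

The *routing domain* $G_i$ is the union of the $s_i$–$d_i$ paths. A *cut-set* of session $i$ is a set of edges of $G_i$ that meets all these paths.

Each edge has a real capacity $c_e\ge0$. The model of [1] is $c\equiv1$. *Node capacities* are defined through the split graph $\hat G$. There, each relay $v$ is replaced by an edge whose tail receives $\mathrm{In}(v)$ and whose head emits $\mathrm{Out}(v)$, and the capacity of this edge is the capacity of $v$.

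### B. Routing Scheme

The region $\mathcal R_r$ consists of the vectors $\mathbf R\ge0$ for which there are $s_i$–$d_i$ flows of values $R_i$ that jointly respect the capacities. For lengths $\ell:E\to\mathbb Z_{\ge0}$, let $w_i$ be the distance from $s_i$ to $d_i$. By linear programming duality [9], $\mathbf R\in\mathcal R_r$ if and only if

$$\sum_i w_iR_i\le\sum_e\ell(e)c_e\qquad\text{for all }\ell. \tag{1}$$

### C. Network Coding Scheme

The messages $Y_1,\dots,Y_K$ are independent and uniform. The signal $U_e$ on edge $e$ is a function of $Y_i$ if $e$ leaves $s_i$, and otherwise a function of the signals entering the tail of $e$. Sink $d_i$ estimates $Y_i$ from $U_{\mathrm{In}(d_i)}$.

A vector $\mathbf R$ belongs to $\mathcal R_{nc}$ if there are codes of block length $n\to\infty$ with vanishing error, at least $n(R_i-o(1))$ bits in $Y_i$, and at most $n(c_e+o(1))$ bits on $e$. Put $r_i=I(Y_i;U_{\mathrm{In}(d_i)})$. By Fano's inequality, such codes satisfy

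$$\liminf r_i/n\ge R_i,\qquad \limsup H(U_e)/n\le c_e. \tag{2}$$

### D. Routing-Optimal Networks

A network is *routing-optimal* if $\mathcal R_{nc}=\mathcal R_r$. The inclusion $\mathcal R_r\subseteq\mathcal R_{nc}$ always holds.

We recall the theorem of [1]. Let $c\equiv1$. For each session, choose a minimum cut-set $C_i$ and a set $\mathcal P_i$ of edge-disjoint $s_i$–$d_i$ paths, one through each edge of $C_i$.

- The cut-sets are *cumulative* if every $s_j$–$d_i$ path with $j>i$ meets $C_i$.
- The path-sets are *extendable* if $P\cap C_i=P'\cap C_j$ whenever $P\in\mathcal P_i$ and $P'\in\mathcal P_j$ share an edge.

A network is *information-distributive* if some choice has these two features and a third, *distributivity*, which constrains the order of the edges within the cut-sets. Theorem 1 of [1] states that such networks are routing-optimal.

## III. A Larger Class of Routing-Optimal Networks

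### A. Illustrative Example

**Example 1.** Take three sessions, indexed modulo 3, and three disjoint edges $e_1,e_2,e_3$. Join $s_i$ and $s_{i+1}$ to the tail of $e_i$, and join its head to $d_i$ and $d_{i+1}$. Add the edges $(s_i,d_{i+1})$.

The added edges form a cyclic pattern, so no numbering of the sessions admits cumulative cut-sets. Hence the network is not information-distributive. It is not downward dominated either. If session $i$ came last, then [2, Defs. 4.2–4.4 and Thm. 3.1] would force $U_{e_{i-1}},U_{e_i}$ and the other messages to determine $Y_{i+1}$. But $Y_{i+1}$ can be routed through $e_{i+1}$.

Nevertheless, conditioning on $Y_{i-1}$ gives

$$r_i\le I(Y_i;U_{e_{i-1}}\mid Y_{i-1})+I(Y_i;U_{e_i}).$$

The two terms that involve $e_i$, one from session $i$ and one from session $i+1$, add up to $H(U_{e_i})$. Thus information can be distributed over the edges, provided that each edge has its own order of the sessions. ∎

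### B. Locally Ordered Networks

For each session, choose a family $\mathcal C_i$ of cut-sets. Our first feature replaces extendability.

**Definition 1.** The families are *sufficient* for $c$ if $\mathbf R\in\mathcal R_r$ whenever there are numbers $u_i(e)\ge0$ with

$$\sum_i u_i(e)\le c_e\quad(e\in E),\qquad \sum_{e\in C}u_i(e)\ge R_i\quad(C\in\mathcal C_i).$$

By the max-flow min-cut theorem, the families of all minimal cut-sets are sufficient for every $c$.

The second feature replaces cumulativity. Partition the edges of the chosen cut-sets into *blocks*. Session $i$ *uses* a block $F$ if some $C\in\mathcal C_i$ meets $F$.

**Definition 2.** The families are *locally cumulative* if there are such a partition and, for each block $F$, a linear order $\prec_F$ of its users, with the following properties.

1. For each user $i$ of $F$, all nonempty sets $C\cap F$ with $C\in\mathcal C_i$ equal one set $F_i$.
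2. If $i\prec_F j$ and $C\in\mathcal C_i$ meets $F$, then every $s_j$–$d_i$ path meets $C$, and meets it only in edges of $F$.

**Lemma 1.** If the families are locally cumulative, then for every code there are numbers $u_i(e)\ge0$ with $\sum_i u_i(e)\le H(U_e)$ for all $e$, and $\sum_{e\in C}u_i(e)\ge r_i$ for all $i$ and all $C\in\mathcal C_i$.

*Proof.* See Appendix B.

**Definition 3.** A network is *locally ordered* if it has sufficient, locally cumulative families of cut-sets.

**Theorem 1.** Every locally ordered network is routing-optimal.

*Proof.* See Appendix B.

Taking a single block shows that distributivity is not needed in [1].

**Corollary 1.** A unit-capacity network with cumulative cut-sets and extendable path-sets is locally ordered. Its rate region is the polymatroid

$$\Big\{\mathbf R\ge0:\ \sum_{i\in I}R_i\le\Big|\bigcup_{i\in I}C_i\Big|\ \text{ for all }I\Big\}.$$

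*Proof.* See Appendix B.

The outer bound in this special case also follows from the generalized network sharing bound [6, Thm. 2].

At the other extreme, every edge is its own block. Let $D_e$ be the digraph on the sessions $i$ with $e\in G_i$ that has an arc $j\to i$, for $j\ne i$, when some $s_j$–$d_i$ path avoids $e$.

**Theorem 2.**

1. Suppose every $G_i$ is two-terminal series-parallel and every $D_e$ is acyclic. Then the network is locally ordered, and hence routing-optimal, for all edge capacities.
2. Suppose that, for all $i\ne j$, every $s_i$–$d_i$ path that has a node in $G_j$ contains all of $G_i\cap G_j$. If some $D_e$ has a cycle, then coding beats routing for some edge capacities.

*Proof.* See Appendix B.

In Example 1, each domain consists of two parallel paths, and $D_{e_i}$ has the single arc $i\to i+1$. Every other edge lies in at most one domain. So that network is locally ordered, and Theorem 1 is strictly stronger than the theorem of [1].

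## IV. Two Unicast Sessions

In this section $K=2$. A *cross path* is an $s_1$–$d_2$ path or an $s_2$–$d_1$ path.

### A. Illustrative Example

**Example 2.** Consider the union of the five paths

$$s_1x_1y_1zd_1,\quad s_1uzd_1,\quad s_1ux_2y_2d_1,\quad s_2x_1y_1d_2,\quad s_2x_2y_2d_2,$$

with unit capacities. Give length one to $(s_1,u)$, $(z,d_1)$, $(x_1,y_1)$ and $(x_2,y_2)$, and length zero to the other edges. Then (1) reads $2R_1+R_2\le4$. The pairs $(2,0)$ and $(1,2)$ are routable, so this inequality and $R_2\le2$ describe $\mathcal R_r$.

This region is not a polymatroid, so the network is not information-distributive. Moreover, the unroutable pair $(2,1)$ satisfies every valid bound on $R_1$, $R_2$ and $R_1+R_2$. Such bounds therefore cannot prove routing-optimality.

The useful feature is that the sessions meet only in the two edges $(x_1,y_1)$ and $(x_2,y_2)$, and no path contains both. ∎

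### B. Two-Lane Networks

**Definition 4.** A *two-lane decomposition* is a partition of $E$ into possibly empty sets $A_1,A_2,\Lambda_1,\Lambda_2,B_1,B_2$ with the following properties. The sets $\Lambda_1,\Lambda_2$ are the *lanes*.

- **(T1)** Every $s_i$–$d_k$ path consists of edges of $A_i$, then edges of a single lane, then edges of $B_k$. Any part may be empty, except that the lane part is nonempty if $i\ne k$.
- **(T2)** An $s_1$–$d_2$ path and an $s_2$–$d_1$ path that use the same lane have a common node.

Example 2 has such a decomposition, with $\Lambda_j=\{(x_j,y_j)\}$.

The following inequality is our main tool. In it, $Y_j$ denotes $Y_1$ for odd $j$ and $Y_2$ for even $j$.

**Lemma 2.** Let $Y_1,Y_2$ be independent finite random variables, and let $X_j,L_j$ ($j\in\mathbb Z$) be functions of $(Y_1,Y_2)$. Assume that, for all $j$:

1. $X_j$ is a function of $Y_j$;
2. $X_{j+2}$ is a function of $X_j$, and $L_{j+2}$ is a function of $L_j$;
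3. $X_{j-1}$ and $X_j$ are functions of $L_j$.

Assume also that $X_j=Y_j$ for all sufficiently negative $j$, and that $L_j$ is constant for all sufficiently large $j$. Then

$$\sum_j I(Y_j;L_j,L_{j+1}\mid X_j)\le\sum_j H(L_j\mid X_{j-1},X_j). \tag{3}$$

*Proof.* See Appendix A.

**Theorem 3.** Suppose $G$ has a two-lane decomposition. Then every code and every length function satisfy

$$w_1r_1+w_2r_2\le\sum_e\ell(e)H(U_e). \tag{4}$$

Consequently, $G$ is routing-optimal for all edge capacities.

*Proof.* See Appendix C.

Weighted bounds such as $R_1+2R_2\le4$ were previously derived for particular networks; see [6, Sec. III-C]. Theorem 3 gives all the bounds (1) at once on two-lane networks.

### C. The Characterization

A *ladder* is a pair of node-disjoint paths, $P$ from $s_1$ to $d_2$ and $Q$ from $s_2$ to $d_1$, called its *rails*. A *rung* is a path from one rail to the other with no inner node on a rail.

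**Definition 5.** A *butterfly* consists of a ladder, a path $Z$ disjoint from both rails, a path from each rail to the first node of $Z$, and a path from the last node of $Z$ to each rail. The path $Z$ may be a single node. An inner node of any of the four connecting paths lies on none of the other six paths.

A *grail* is a ladder with three rungs such that the second and third rungs each start on the rail where the previous rung ends, at or after that end.

Call a node *common* if it is reachable from both sources and reaches both sinks. Let $M$ be the subgraph induced by the common nodes; its components are taken in the undirected sense. Let $m(G)$ be the number of components of $M$, plus the number of pairs $(i,k)\in\{(1,2),(2,1)\}$ for which some $s_i$–$d_k$ path avoids $M$.

**Theorem 4.** For a directed acyclic graph with two sessions, the following are equivalent.

- **(a)** $G$ is routing-optimal for all edge and node capacities.
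- **(b)** $G$ contains no butterfly and no grail.
- **(c)** $m(G)\le2$, and no component of $M$ meets both rails of a ladder.
- **(d)** $\hat G$ has a two-lane decomposition.

These conditions can be tested in polynomial time. If they fail, then for some capacities in $\{0,1\}$ a binary scalar linear code achieves $(1,1)$ and routing does not.

*Proof.* See Appendix C.

**Corollary 2.** Suppose every relay has in-degree one or out-degree one, as happens when the maximum degree is three. Then $G$ is routing-optimal for all edge capacities if and only if it contains no butterfly and no grail.

*Proof.* See Appendix C.

## V. The Degree Condition Cannot Be Dropped

**Proposition 1.** There is no finite list of two-session networks such that a two-session network is routing-optimal for all edge capacities exactly when it contains no subdivision of a listed network.

*Proof.* For $k\ge1$, let $H_k$ have relays $u,v,x_0,\dots,x_k,y_1,\dots,y_{k+1}$ and the following edges:

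- the *fence* edges $(x_{i-1},y_i)$ for $1\le i\le k+1$, and $(x_i,y_i)$ for $1\le i\le k$;
- all edges $(u,x_i)$ and $(y_i,v)$;
- $(s_1,u)$, $(s_2,u)$, $(s_2,y_{k+1})$, $(x_0,d_2)$, $(v,d_1)$ and $(v,d_2)$.

Give the edges $(u,x_i)$ and $(y_i,v)$ capacity one, and the others capacity $k+1$. Routing at rate $R_1=k+1$ saturates all the unit edges, which forces $R_2=0$.

Coding achieves $(k+1,1)$. Let the messages be bits $a_0,\dots,a_k$ and $b$. Node $u$ sends $a_i+b$ to $x_i$, which forwards it. Node $y_i$ sends $a_{i-1}+a_i$ for $i\le k$, and $y_{k+1}$ sends $a_k$. Node $v$ recovers all the $a_i$ and sends them to both sinks. Finally, $d_2$ recovers $b$ from $a_0+b$.

Now delete one fence edge. The fence is an undirected path from $x_0$ to $y_{k+1}$, so it splits into two parts. Let $\Lambda_1$ consist of the edges incident with the part containing $x_0$, and $\Lambda_2$ of the edges incident with the other part. Put $A_i=\{(s_i,u)\}$ and $B_i=\{(v,d_i)\}$. Then (T1) holds. All cross paths using $\Lambda_1$ contain $u$, and all cross paths using $\Lambda_2$ contain $v$, so (T2) holds. By Theorem 3, this network and its subnetworks are routing-optimal for all edge capacities.

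Hence, in any subnetwork of $H_k$ where coding can beat routing, every fence edge lies on a path from a source to a sink. In such a subnetwork, $x_1,\dots,x_k$ all have degree three. Subdivision preserves the number of nodes of degree at least three, and $k$ is arbitrary, so no finite list suffices. ∎

## VI. Conclusion

Local orders of the sessions suffice for routing-optimality, which strengthens the theorem of [1] for any number of sessions. For two sessions, the butterfly and the grail are the only obstructions to routing-optimality for all edge and node capacities.

We have not characterized routing-optimality at one fixed capacity vector. Nor have we given a general characterization for three or more sessions, or for edge capacities alone with unrestricted degrees.

## Appendix A. Proof of the Information Inequality

*Proof of Lemma 2.* Put $Z_p=(X_p,X_{p+1})$. This pair determines every $X_j$ with $j\ge p$. It consists of a function of $Y_1$ and a function of $Y_2$, so $Y_1$ and $Y_2$ are independent given $Z_p$. Define

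$$T_j(p)=H(L_j\mid X_{j-1},X_j,Z_p)-I(Y_j;L_j,L_{j+1}\mid X_j,Z_p),$$

$$\Psi(p)=\sum_jT_j(p),\qquad \Phi(p)=\sum_{m\ge1}I(L_{p+2m-1};L_{p+2m}\mid Z_p).$$

All sums have finitely many nonzero terms. For sufficiently negative $p$, the pair $Z_p$ determines everything, so $\Psi(p)=\Phi(p)=0$. For large $p$ it is constant, and $\Psi(p)$ is the right side of (3) minus the left side. Since $\Phi\ge0$, it suffices to show that $\Psi-\Phi$ is nondecreasing.

Fix $p$, and write $X=X_p$ and $Z=Z_{p+1}$. Conditioning on $Z_p$ is the same as conditioning on $(X,Z)$.

*Terms with $j\le p+1$.* Both $(X_{j-1},X_j)$ and $L_j$ determine $Z_p$ and $Z_{p+1}$. In each of these two pairs, one entry is a function of $X_j$ and the other is a function of $Y_{j+1}$. Therefore $T_j(p)$ and $T_j(p+1)$ both equal

$$H(L_j\mid X_{j-1},X_j)-H(Y_j\mid X_j)+H(Y_j\mid L_j,L_{j+1}).$$

*Terms with $j\ge p+2$.* Here $Z$ determines $X_{j-1}$ and $X_j$, so

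$$T_j(p+1)-T_j(p)=I(X;L_j\mid Z)-\big[I(Y_j;L_j,L_{j+1}\mid Z)-I(Y_j;L_j,L_{j+1}\mid X,Z)\big].$$

If $j-p$ is even, then $X$ is a function of $Y_j$. The bracket equals $I(X;L_j,L_{j+1}\mid Z)$, and the difference is $-I(X;L_{j+1}\mid L_j,Z)$.

If $j-p$ is odd, then $X$ and $Y_j$ are independent given $Z$. The bracket is at most zero, and the difference is at least $I(X;L_j\mid Z)$.

For $m\ge1$, the terms with indices $j=p+2m$ and $j+1$ thus contribute at least

$$
\begin{aligned}
&I(X;L_{j+1}\mid Z)-I(X;L_{j+1}\mid L_j,Z)\\
&\qquad=I(L_j;L_{j+1}\mid Z)-I(L_j;L_{j+1}\mid X,Z)\\
&\qquad\ge I(L_j;L_{j+1}\mid Z_{p+1})-I(L_{j-1};L_j\mid Z_p).
\end{aligned}
$$

The equality comes from expanding $I(X,L_j;L_{j+1}\mid Z)$ in two ways. The inequality holds because $L_{j+1}$ is a function of $L_{j-1}$. Summing over $m$ gives $\Psi(p+1)-\Psi(p)\ge\Phi(p+1)-\Phi(p)$. ∎

## Appendix B. Proofs for Locally Ordered Networks

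*Proof of Lemma 1.* For a user $i$ of a block $F$, let $N_i(F)=\{j:i\prec_Fj\}$. Let $W_i(F)$ be the collection of messages with indices outside $\{i\}\cup N_i(F)$, and define

$$\rho_i(F)=I(Y_i;U_{F_i}\mid W_i(F)).$$

Let $I$ be a set of users, and put $S=\bigcup_{i\in I}F_i$. Apply the chain rule with the non-users first and the users in the order $\prec_F$. This gives

$$\sum_{i\in I}\rho_i(F)\le\sum_{i\text{ uses }F}I(Y_i;U_S\mid W_i(F))\le H(U_S)\le\sum_{e\in S}H(U_e).$$

This is Hall's condition for demands $\rho_i(F)$ and supplies $H(U_e)$, where $i$ may draw on the edges of $F_i$. Hence there are numbers $u_i(e)\ge0$ on $F$, vanishing outside $F_i$, with

$$\sum_{e\in F_i}u_i(e)=\rho_i(F),\qquad \sum_iu_i(e)\le H(U_e).$$

Choose these in every block, and set all remaining $u_i(e)$ to zero.

Let $C\in\mathcal C_i$ meet the blocks $F^1,\dots,F^h$, and put $V_a=U_{C\cap F^a}$. Let $N=\bigcup_aN_i(F^a)$, and let $W$ be the collection of messages with indices outside $\{i\}\cup N$. Every path to $d_i$ from $s_i$, or from $s_j$ with $j\in N$, meets $C$. So $U_{\mathrm{In}(d_i)}$ is a function of $(U_C,W)$. Since $W$ is independent of $Y_i$, we get $r_i\le I(Y_i;U_C\mid W)$.

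Every edge of $C$ reaches $d_i$. By Definition 2, a source $s_j$ with $j\in N_i(F^a)$ therefore reaches no edge of $C\setminus F^a$. Thus each message indexed by $N$ influences at most one $V_a$, and $V_1,\dots,V_h$ are independent given $(Y_i,W)$. It follows that

$$r_i\le\sum_aI(Y_i;V_a\mid W)\le\sum_a\rho_i(F^a)=\sum_{e\in C}u_i(e).$$

The second inequality holds because $W_i(F^a)$ adds to $W$ only messages that are independent of $(Y_i,W)$. ∎

*Proof of Theorem 1.* Let $\mathbf R\in\mathcal R_{nc}$, and apply Lemma 1 to a sequence of codes achieving it. By (2), the numbers $u_i(e)/n$ are bounded, and any subsequential limit satisfies the inequalities in Definition 1. Hence $\mathbf R\in\mathcal R_r$. ∎

*Proof of Corollary 1.* Take $\mathcal C_i=\{C_i\}$ and one block with the natural order. Definition 2 then reduces to cumulativity.

Given numbers $u_i(e)$ as in Definition 1, send $u_i(e)$ along the path of $\mathcal P_i$ through $e\in C_i$. The chosen paths through any fixed edge belong to different sessions. By extendability they all have the same cut edge $e$, so their total flow is at most $\sum_iu_i(e)\le1$. Thus the families are sufficient.

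Every routable vector satisfies the displayed inequalities, because the flow of session $i$ crosses $C_i$. Conversely, by Hall's theorem, these inequalities yield numbers $u_i(e)$ as in Definition 1. ∎

*Proof of Theorem 2.* For part 1, take all minimal cut-sets and singleton blocks. Order the users of $\{e\}$ so that all arcs of $D_e$ point forward. If $i\prec j$, then every $s_j$–$d_i$ path contains $e$.

It remains to check that no path contains two edges of a minimal cut-set of $G_i$. The segment between two such edges would lie in $G_i$, so we can use induction on the construction of $G_i$. In a series composition, a minimal cut-set lies in one part. In a parallel composition, it is the union of a minimal cut-set of each part, while a path lies in one part. This proves part 1.

For part 2, label a shortest cycle of $D_e$ as $1\to2\to\dots\to k\to1$. Below, all indices belong to this cycle and are taken modulo $k$. The cycle has no chord, and $e$ lies in all $k$ domains. Together with the overlap hypothesis, this gives:

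$(\ast)$ An $s_a$–$d_b$ path avoiding $e$ has $b\in\{a,a+1\}$. If $b=a$, it meets no $G_{a'}$ with $a'\ne a$.

Choose an $s_a$–$d_{a+1}$ path $Q_a$ avoiding $e$, and an $s_a$–$d_a$ path $P_a$ through $e$. Let $V^-$ be the set of nodes that reach the tail of $e$, and $V^+$ the set of nodes reachable from its head. These sets are disjoint. We make three observations.

1. A node of $Q_a\cap V^-$ is not reachable from $s_b$ for $b\ne a$. Otherwise an $s_b$–$d_{a+1}$ path avoids $e$ and meets $G_a$, contrary to $(\ast)$.
2. A node of $Q_a\cap V^+$ does not reach $d_b$ for $b\ne a+1$. Otherwise an $s_a$–$d_b$ path avoids $e$ and meets $G_{a+1}$, contrary to $(\ast)$.
3. The paths $Q_a$ are pairwise disjoint. A common node of $Q_a$ and $Q_b$ would give $b=a+1$ and $a=b+1$ by $(\ast)$. That node would lie in $G_a$ and on an $s_b$–$d_b$ path avoiding $e$, again contrary to $(\ast)$.

Let $H$ be the union of the paths $P_a$ and $Q_a$. An $s_b$–$d_b$ path in $H-e$ would leave $V^-$ along $Q_b$, by observation 1. It would follow $Q_b$ into $V^+$, by observation 3, and this contradicts observation 2. So $e$ is a cut-set in $H$ for all $k$ sessions.

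Give $e$ capacity $k-1$, the other edges of $H$ capacity $k$, and all remaining edges capacity zero. Routing has $\sum_aR_a\le k-1$. The usual index code for a cycle [10] achieves rate one for all $k$ sessions: send $Y_a+Y_{a+1}$, $1\le a<k$, through $e$ to all $k$ sinks, and send $Y_a$ along $Q_a$. ∎

## Appendix C. Proofs for Two Sessions

*Proof of Theorem 3.* The last assertion follows from (1), (2) and (4). We prove (4) in four steps. By (T1), the signals on $A_k$ are functions of $Y_k$.

**Step 1: Offsets.** Let $p_\lambda$ and $q_\lambda$ be the least lengths of an $s_1$–$d_2$ path and of an $s_2$–$d_1$ path using $\Lambda_\lambda$, or $\infty$ if there is no such path. Exchanging the ends of two such paths at a common node gives $p_\lambda+q_\lambda\ge w_1+w_2$. So there is an integer $\theta_\lambda$ with

$$p_\lambda-\theta_\lambda\ge w_2,\qquad q_\lambda+\theta_\lambda\ge w_1. \tag{5}$$

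Only (T1) and (5) are used from now on. If $\theta_1=\theta_2$, move all edges of $\Lambda_2$ into $\Lambda_1$, and give the empty lane a different offset. After relabeling the lanes, we may assume $\Delta=\theta_2-\theta_1>0$.

**Step 2: Levels.** Call the edges of $A_k\cup\Lambda_1\cup\Lambda_2\cup B_k$ the *$k$-edges*. Let $W$ be a path that starts at a source and ends with a $k$-edge. If $W$ starts at $s_k$, put $\sigma_k(W)=0$. Otherwise $W$ uses a lane $\Lambda_\lambda$, by (T1), and we put $\sigma_k(W)=\theta_\lambda$ for $k=1$ and $\sigma_k(W)=-\theta_\lambda$ for $k=2$.

For a $k$-edge $f$, let $h_k(f)$ be the minimum of $\ell(W)+\sigma_k(W)$ over such paths ending with $f$. Then:

- $h_1(f)=h_2(f)+\theta_\lambda$ for $f\in\Lambda_\lambda$;
- $h_k(f)\le h_k(e)+\ell(f)$ for consecutive $k$-edges $e,f$;
- $h_k(f)\le\ell(f)$ if $f$ leaves $s_k$;
- $h_k(f)\ge w_k$ if $f$ enters $d_k$, by (5).

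Say that $f$ *occupies* the $k$-level $t\in\mathbb Z$ if $h_k(f)-\ell(f)<t\le h_k(f)$. Thus $f$ occupies exactly $\ell(f)$ of the $k$-levels. The second and third properties give:

$(\dagger)$ Suppose $h_k(f)\ge t$ and $f$ does not occupy the $k$-level $t$. Then $h_k(e)\ge t$ for every $k$-edge $e$ entering the tail of $f$. If $f$ leaves $s_k$, then $t\le0$.

**Step 3: Nested variables.** Let $\alpha_k(t)=Y_k$ for $t\le0$, and $\alpha_k(t)=(U_e:e\in A_k,\ h_k(e)\ge t)$ for $t\ge1$. Define

$$\beta_\lambda(t)=\big((U_e:e\in\Lambda_\lambda,\ h_1(e)\ge t),\ \alpha_1(t),\ \alpha_2(t-\theta_\lambda)\big),$$

$$\gamma_1(t)=(\beta_1(t),\beta_2(t)),\qquad\gamma_2(t)=(\beta_1(t+\theta_1),\beta_2(t+\theta_2)).$$

Each of these variables at $t$ determines the same variable at any $t'\ge t$. Also, $\gamma_k(t)$ determines $\alpha_k(t)$ and every $U_e$ with $e\in A_k\cup\Lambda_1\cup\Lambda_2$ and $h_k(e)\ge t$.

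By (T1), an edge of $A_k$ can be immediately preceded only by edges of $A_k$. An edge of $\Lambda_\lambda$ can be preceded only by edges of $A_1\cup A_2\cup\Lambda_\lambda$, and an edge of $B_k$ only by $k$-edges. Induction in topological order, using $(\dagger)$, now gives three facts.

1. For $t\ge1$, $\alpha_k(t)$ is a function of the signals on the edges of $A_k$ that occupy the $k$-level $t$.
2. For all $t$, $\beta_\lambda(t)$ is a function of $\alpha_1(t)$, $\alpha_2(t-\theta_\lambda)$ and the signals on the edges of $\Lambda_\lambda$ that occupy the $1$-level $t$. Here $(\dagger)$ is used both for the $1$-level $t$ and for the $2$-level $t-\theta_\lambda$, which the same lane edges occupy.
3. For $1\le t\le w_k$, $U_{\mathrm{In}(d_k)}$ is a function of $\gamma_k(t)$ and the signals on the edges of $B_k$ that occupy the $k$-level $t$.

By the third fact, the signals on those edges of $B_k$ have joint entropy at least $H(Y_k\mid\gamma_k(t))-H(Y_k\mid U_{\mathrm{In}(d_k)})$. Summing over the levels counts each edge $e$ at most $\ell(e)$ times. Therefore

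$$\sum_e\ell(e)H(U_e)\ge\Gamma+\sum_{k=1}^2\sum_{t=1}^{w_k}\Big[H(\alpha_k(t))+H(Y_k\mid\gamma_k(t))-H(Y_k\mid U_{\mathrm{In}(d_k)})\Big], \tag{6}$$

where

$$\Gamma=\sum_{\lambda=1}^2\sum_{t\in\mathbb Z}H\big(\beta_\lambda(t)\mid\alpha_1(t),\alpha_2(t-\theta_\lambda)\big).$$

**Step 4: Interlacing.** Fix a residue $t_0\in\{0,\dots,\Delta-1\}$, and put $t_m=t_0+m\Delta$ for $m\in\mathbb Z$. Set

$$X_{2m+1}=\alpha_1(t_m),\quad X_{2m+2}=\alpha_2(t_m-\theta_1),\quad L_{2m+1}=\beta_2(t_m),\quad L_{2m+2}=\beta_1(t_m).$$

Since $t_m-\theta_2=t_{m-1}-\theta_1$, the hypotheses of Lemma 2 hold. Moreover, up to the order of the entries,

$$(L_{2m+1},L_{2m+2})=\gamma_1(t_m),\qquad (L_{2m+2},L_{2m+3})=\gamma_2(t_m-\theta_1).$$

Sum (3) over all residues. The right sides add up to $\Gamma$. Dropping nonnegative terms on the left gives

$$\Gamma\ge\sum_{k=1}^2\sum_{t=1}^{w_k}I(Y_k;\gamma_k(t)\mid\alpha_k(t)).$$

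The variable $\alpha_k(t)$ is a function of $Y_k$ and also of $\gamma_k(t)$. Hence

$$H(\alpha_k(t))+I(Y_k;\gamma_k(t)\mid\alpha_k(t))+H(Y_k\mid\gamma_k(t))=H(Y_k).$$

Substituting in (6) leaves $r_k$ for each pair $(k,t)$, which proves (4). ∎

*Proof of Theorem 4.* We use two immediate facts. A node shared by an $s_1$–$d_2$ path and an $s_2$–$d_1$ path is common. The common nodes on any path are consecutive, so a path meets at most one component of $M$.

**(a) implies (b).** Suppose $G$ contains a butterfly or a grail. Give its edges and relays capacity one, and give everything else capacity zero.

In a butterfly, every path of either session passes through $Z$, so routing has $R_1+R_2\le1$. To achieve $(1,1)$, start each message along its rail and send $Y_1+Y_2$ along $Z$. By acyclicity, the path from $Z$ joins each rail after the path to $Z$ has left it. At the joining node, add the two incoming bits and forward the result.

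For a grail, we may assume by symmetry that the rungs go from $Q$ to $P$, from $P$ to $Q$, and from $Q$ to $P$. By acyclicity they are internally disjoint. Let $x,y,z$ be their last nodes. Every $s_1$–$d_1$ path contains both $x$ and $y$, and every $s_2$–$d_2$ path contains at least one of them. So routing has $2R_1+R_2\le2$. Coding achieves $(1,1)$: node $x$ sends $Y_1+Y_2$, node $y$ adds $Y_2$ and sends $Y_1$, and node $z$ adds its inputs to obtain $Y_2$.

These codes also prove the last sentence of the theorem.

**(b) implies (c).** Suppose $m(G)\ge3$. Among the items counted by $m(G)$, choose a component $M_0$ and two other items. Every component is met by cross paths of both directions. So the two other items supply an $s_1$–$d_2$ path $P$ and an $s_2$–$d_1$ path $Q$ that avoid $M_0$ and do not meet the same component. These paths form a ladder.

Take $z\in M_0$. A path from $s_1$ to $z$ avoids $Q$, since a shared node would be common and would lie in $M_0$. Likewise, paths from $s_2$ to $z$ avoid $P$, paths from $z$ to $d_2$ avoid $Q$, and paths from $z$ to $d_1$ avoid $P$.

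Trimming four such paths gives a path from each rail to $z$ and a path from $z$ to each rail, all with no inner node on a rail. Merge the two incoming paths at the first node of one that lies on the other. Split the two outgoing paths at the last such node. By acyclicity, the incoming and outgoing paths meet only at $z$. We obtain a butterfly, contrary to (b).

For the second part of (c), we first prove a claim.

*Claim. If a directed path leads from a common node on one rail of a ladder to a common node on the other, then $G$ contains a grail.*

By symmetry, let the path lead from $p\in P$ to $q\in Q$. It contains a rung from $P$ to $Q$ that starts at or after $p$ and ends at or before $q$. A path from $s_2$ to $p$ contains a rung from $Q$ to $P$ that ends at or before $p$. A path from $q$ to $d_2$ contains a rung from $Q$ to $P$ that starts at or after $q$. All these positions follow from acyclicity. The three rungs form a grail, which proves the claim.

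Now suppose that some component of $M$ meets both rails of some ladder. Choose a ladder $(P,Q)$ and an undirected path $z_0,\dots,z_k$ in $M$, with $z_0\in P$ and $z_k\in Q$, so that $k$ is as small as possible. Then $k\ge1$.

- Suppose the first edge is directed from $z_0$ to $z_1$. Take a path $W$ from $z_1$ to $d_2$. If $W$ meets $Q$, the shared node is common, and the claim gives a grail. Otherwise, replace the part of $P$ after $z_0$ by this edge followed by $W$. The new ladder has a smaller $k$.
- Suppose the first edge is directed from $z_1$ to $z_0$. Take a path $W$ from $s_1$ to $z_1$. If $W$ meets $Q$, the shared node is common, and the claim gives a grail. Otherwise, replace the part of $P$ before $z_0$ by $W$ followed by this edge. The new ladder again has a smaller $k$.

Each case contradicts (b) or the choice of $k$.

**(c) implies (d).** Partition the edges of $\hat G$ as follows.

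- $A_i$ contains the edges that are reachable only from $s_i$ and that reach $d_i$.
- $B_k$ contains the edges that are reachable from both sources and reach only $d_k$.
- For $i\ne k$, $E_{ik}$ contains the edges that are reachable only from $s_i$ and reach only $d_k$.
- The remaining edges are reachable from both sources and reach both sinks. They represent the nodes and edges of $M$, and we group them by the components of $M$.

If $E_{ik}$ is nonempty, then some $s_i$–$d_k$ path avoids $M$. So the last two types give at most $m(G)\le2$ nonempty groups. Make each such group a lane.

Along a path, the set of sources that reach the current edge grows, and the set of sinks that it reaches shrinks. An $s_i$–$d_k$ path therefore consists of edges of $A_i$, then edges of one group, then edges of $B_k$.

Suppose the middle part is empty and $i\ne k$. The first edge is not in $B_k$, and the last is not in $A_i$. So at some relay the path passes from $A_i$ to $B_k$, and both the source set and the sink set change there. This is impossible, since every relay of $\hat G$ has in-degree one or out-degree one. Thus (T1) holds.

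For a lane that is a component of $M$, (T2) is the second part of (c). A lane $E_{ik}$ is used by cross paths of one direction only, so (T2) holds for it as well.

**(d) implies (a).** Apply Theorem 3 to $\hat G$.

**The test.** The graph $M$, the number $m(G)$ and the groups above are found by graph searches. If $m(G)\le2$, then for each lane delete the other lane from $\hat G$, and ask whether a ladder remains. Condition (c) holds exactly when both answers are no. The existence of two node-disjoint paths with prescribed ends in an acyclic digraph is decidable in polynomial time [11]. ∎

*Proof of Corollary 2.* If there is no butterfly and no grail, apply Theorem 4 with the capacity of each relay equal to the total capacity of its incoming edges. These node capacities impose no restriction.

Conversely, take the edge capacities from the proof that (a) implies (b). The single incoming or outgoing edge of each relay limits the flow through it to one. So the routing bounds in that proof still hold, and the same codes violate them. ∎

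## References

[1] C. Meng and A. Markopoulou, "On routing-optimal networks for multiple unicasts," arXiv:1401.8244, 2014.

[2] G. N. Nair, "Structural routability of $n$-pairs information networks," in *Information and Control in Networks*, Springer, 2014, pp. 215–239; arXiv:1108.6260.

[3] C.-C. Wang and N. B. Shroff, "Pairwise intersession network coding on directed networks," *IEEE Trans. Inf. Theory*, vol. 56, no. 8, 2010.

[4] S. Shenvi and B. K. Dey, "A simple necessary and sufficient condition for the double unicast problem," arXiv:0909.5268, 2009.

[5] I. Shomorony and A. S. Avestimehr, "Two-unicast wireless networks: Characterizing the degrees-of-freedom," arXiv:1102.2498, 2011.

[6] S. Kamath, V. Anantharam, D. Tse and C.-C. Wang, "The two-unicast problem," arXiv:1506.01105, 2015.

[7] X. Zhang, B. Li and Z. Li, "Network coding can beat routing in undirected multiple-unicast networks," arXiv:2610.09367, 2026.

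[8] "A graph minor characterization of coding advantage in undirected multiple-unicast networks," arXiv:2612.33547, 2026.

[9] K. Onaga and O. Kakusho, "On feasibility conditions of multicommodity flows in networks," *IEEE Trans. Circuit Theory*, vol. 18, no. 4, 1971.

[10] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[11] S. Fortune, J. Hopcroft and J. Wyllie, "The directed subgraph homeomorphism problem," *Theoret. Comput. Sci.*, vol. 10, no. 2, 1980.
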